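# Counterfactual Tuning With Applications To Online Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive learning rates such as isotuning and AdaGrad match the regret bound of the best constant learning rate up to a constant factor, provided that this bound is evaluated on the gradients that the adaptive algorithm observed. But a constant rate would have visited other points and seen other gradients. We ask whether one can compete with the bound that it would really have had. We answer this question for online gradient descent on bounded domains, with $H$-smooth convex losses and all constant rates up to $1/(2H)$. Isotuning can lose a factor $\Theta(\sqrt T)$, and every deterministic rule with non-increasing rates loses a polynomial factor. A rate that is periodically raised again loses only a factor $O(\ln T)$, which is optimal among all deterministic algorithms that observe gradients only at their own predictions. With a second gradient per round, an anytime and scale-free algorithm loses only a constant factor, without knowing $H$. The main tool is a comparison theorem for two runs of gradient descent with different learning rates.

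## 1 INTRODUCTION

Online convex optimization is a repeated game. In round $t$ a learner picks a point $x_t$ in a convex set of diameter $D$ and pays $\ell_t(x_t)$, for a convex loss $\ell_t$. Its regret is its total loss minus that of the best fixed point. With a constant learning rate $\eta$, online gradient descent (Zinkevich, 2003) visits points $y_1^\eta,y_2^\eta,\dots$ and has regret at most

$$B_T(\eta)=\frac{D^2}{2\eta}+\frac\eta2\sum_{t\in[T]}\|\nabla\ell_t(y_t^\eta)\|^2. \tag{1}$$

Adaptive learning rates are designed by treating the sum in (1) as if it did not depend on $\eta$. The isotuning framework of Orseau and Hutter (2021) balances the two terms online, and comes within a factor 2 (here $\sqrt2$) of the best trade-off. As its authors specify, the observed quantities are held fixed in this comparison: every constant rate is charged the gradients at the *learner's* points. For linear losses this makes no difference. For curved losses, a well-chosen rate may keep the iterates where the gradients are small.

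This paper asks what happens when each rate is charged its own gradients. We call the factor by which the regret can exceed $\inf_{\eta\le1/(2H)}B_T(\eta)$ on $H$-smooth losses the *counterfactual factor* of an algorithm. The infimum ranges over a continuum of runs, none of which the learner observes. We show the following.

(i) Isotuned gradient descent has counterfactual factor $\Theta(\sqrt T)$, already in dimension 1. Every deterministic rule with non-increasing rates has factor $\Omega(T^{1/6})$ (Theorem 6).

(ii) For deterministic algorithms that observe the gradient only at their prediction, the optimal factor is $\Theta(\ln T)$. Plain gradient descent attains it with a sawtooth learning rate (Theorems 10 and 11).

(iii) With two gradients per round the factor is $O(1)$, for an algorithm that is anytime, scale-free and unaware of $H$ (Theorem 12). If $H$ is known, the factor $\sqrt2$ of isotuning can be approached against rates that are small compared with $1/H$ (Theorem 13).

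The upper bounds rest on one observation. Suppose that the learner uses a rate somewhat larger than $\eta$ for a while, and sees large gradients. Then either $B_T(\eta)$ is large too, or the learner has just earned a large *negative* regret, which pays for its other rounds. The learner never needs to find out which case holds.

Section 3 develops this observation and shows why the rate must be allowed to increase. Section 4 applies it to two algorithms. Earlier work is discussed in Section 5, and the lower bounds are proved in the appendices.

## 2 NOTATION AND BACKGROUND

A table of notation closes the paper. We write $[T]=\{1,\dots,T\}$ and $(x)_+=\max\{0,x\}$, and we take $\operatorname{sgn}(0)=1$. Norms are Euclidean, and $\Pi$ is the projection onto the domain $\mathcal X$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. The regret to $x^*\in\mathcal X$ is $\mathcal R_T(x^*)=\sum_{t\in[T]}(\ell_t(x_t)-\ell_t(x^*))$. The learner's gradients are $g_t=\nabla\ell_t(x_t)$, and $V_t=\sum_{i\le t}\|g_i\|^2$.

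**Assumption 1 (Smooth losses).** The set $\mathcal X\subseteq\mathbb R^N$ is closed and convex, with diameter $D\in(0,\infty)$. Each $\ell_t:\mathbb R^N\to\mathbb R$ is convex and has an $H$-Lipschitz gradient, where $H>0$.

Under this assumption, for all $x,y$ (Nesterov, 2004, Theorem 2.1.5),

$$\ell_t(x)-\ell_t(y)\le\langle\nabla\ell_t(x),x-y\rangle-\frac1{2H}\|\nabla\ell_t(x)-\nabla\ell_t(y)\|^2. \tag{2}$$

We also use the standard bound for gradient descent (Zinkevich, 2003; Orabona, 2019). Suppose that $x_{t+1}=\Pi[x_t-\rho_tg_t]$ on an interval of rounds $I$, for arbitrary vectors $g_t$ and positive non-increasing rates $\rho_t$. Then

$$\sum_{t\in I}\langle g_t,x_t-x^*\rangle\le\frac{D^2}{2\rho_{\max I}}+\frac12\sum_{t\in I}\rho_t\|g_t\|^2. \tag{3}$$

For rates proportional to $1/\sqrt{V_t}$ we combine (3) with $\sum_t\|g_t\|^2/\sqrt{V_t}\le2\sqrt{V_T}$ (Auer et al., 2002, Lemma 3.5).

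**Definition 2 (Counterfactual bound).** Fix $y_1\in\mathcal X$. The *reference run* with rate $\eta$ is $y_{t+1}=\Pi[y_t-\eta h_t]$, where $h_t=\nabla\ell_t(y_t)$. Its bound $B_T(\eta)$ is given by (1), and

$$B_T^*=\inf_{0<\eta\le1/(2H)}B_T(\eta).$$

In the proofs of upper bounds we fix any $\eta\le1/(2H)$ and abbreviate

$$B=B_T(\eta),\qquad W=\sum_{t\in[T]}\|h_t\|^2,\qquad G=\max_{t\in[T]}\|g_t\|.$$

**Lemma 3.** We have $D^2/\eta\le2B$, $\ \eta W\le2B$, $\ HD^2\le B$, $\ D\sqrt W\le B$, $\ DG\le2B$ and $\eta G^2\le4B$.

*Proof.* The first three inequalities follow from (1) and $\eta\le1/(2H)$, and the fourth is the AM–GM inequality. Smoothness gives $G\le\sqrt W+HD$. Hence $DG\le2B$ and $\eta G^2\le2\eta W+D^2/(2\eta)\le4B$. ∎

## 3 GENERAL THEORY

We first compare two runs of gradient descent. We then revisit isotuning, and define the epochs that both of our algorithms use.

### 3.1 Comparing Two Runs

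A run that is faster than the reference run is rewarded whenever the two runs see different gradients.

**Theorem 4 (Comparison).** Suppose that on an interval $I\subseteq[T]$ we have $x_{t+1}=\Pi[x_t-\rho_tg_t]$ with $g_t=\nabla\ell_t(x_t)$, starting from any point of $\mathcal X$. Suppose that the rates are non-increasing on $I$ and satisfy $\frac54\eta\le\rho_t\le\frac3{4H}$. Then for all $x^*\in\mathcal X$,

$$\sum_{t\in I}\big(\ell_t(x_t)-\ell_t(x^*)\big)\le5B+\sum_{t\in I}\Big(\frac72\rho_t\|h_t\|^2-\frac{\|g_t-h_t\|^2}{16H}\Big), \tag{4}$$

and in particular

$$\sum_{t\in I}\big(\ell_t(x_t)-\ell_t(x^*)\big)\le5B+\frac1H\sum_{t\in I}\Big(3\|h_t\|^2-\frac{\|g_t\|^2}{32}\Big). \tag{5}$$

*Proof.* Let $\phi_t=\|x_t-y_t\|^2$ and $r_t=\ell_t(x_t)-\ell_t(y_t)$. Since $\Pi$ is non-expansive,

$$\phi_{t+1}\le\phi_t-2\rho_t\langle g_t,x_t-y_t\rangle+2\eta\langle h_t,x_t-y_t\rangle+\|\rho_tg_t-\eta h_t\|^2.$$

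Applying (2) in both directions gives

$$\langle h_t,x_t-y_t\rangle+\frac{\|g_t-h_t\|^2}{2H}\ \le\ r_t\ \le\ \langle g_t,x_t-y_t\rangle-\frac{\|g_t-h_t\|^2}{2H}.$$

Therefore

$$2(\rho_t-\eta)r_t\le\phi_t-\phi_{t+1}-\frac{\rho_t+\eta}H\|g_t-h_t\|^2+\|\rho_t(g_t-h_t)+(\rho_t-\eta)h_t\|^2. \tag{6}$$

We use $\|a+b\|^2\le\frac76\|a\|^2+7\|b\|^2$ and $\frac76\rho_t^2\le\frac{7\rho_t}{8H}$, and then divide by $2(\rho_t-\eta)\le2\rho_t$:

$$r_t\le\frac{\phi_t-\phi_{t+1}}{2(\rho_t-\eta)}-\frac{\|g_t-h_t\|^2}{16H}+\frac72\rho_t\|h_t\|^2.$$

The weights $1/(2(\rho_t-\eta))$ are non-decreasing and at most $2/\eta$, and $0\le\phi_t\le D^2$. So the first terms sum to at most $2D^2/\eta\le4B$. By (3), the reference run has regret at most $B$ on $I$, which proves (4). Then (5) follows from $\|g_t-h_t\|^2\ge\frac12\|g_t\|^2-\|h_t\|^2$ and $\frac{21}8+\frac1{16}\le3$. ∎

**Remark 5.** Take a constant rate $\rho\in(\eta,1/H]$ and $x_1=y_1$. Splitting the last term of (6) with weights $1+\eta/\rho$ and $1+\rho/\eta$ gives

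$$\sum_{t\in[T]}\ell_t(x_t)\le\sum_{t\in[T]}\ell_t(y_t)+\frac{\rho^2-\eta^2}{2\eta}W.$$

So doubling a rate $\eta\le1/(2H)$ increases the total loss by at most $3B_T(\eta)$, however large the gradients of the faster run are.

### 3.2 Example: Isotuning Revisited

Theorem 4 offers nothing to a run that is *slower* than the reference run, and the next result shows that this is unavoidable. Isotuned gradient descent (Orseau and Hutter, 2021, Section 3.2, without strong convexity) chooses $\rho_t$ so that $D^2/\rho_t=\sum_{i\le t}\rho_i\|g_i\|^2$. These rates are non-increasing, and therefore $\rho_t\le D/\sqrt{V_t}$.

**Theorem 6 (Non-increasing rates).** Let $\mathcal X=[-2,2]$ and $H=1$, and let $T$ be large enough. Consider gradient descent with positive non-increasing rates, where $\rho_t$ is any function of $T$ and $\ell_1,\dots,\ell_t$. There are losses satisfying Assumption 1, with gradients at most 1 in absolute value on $\mathcal X$, and a point $x^*$ such that

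$$\mathcal R_T(x^*)=\Omega(T^{1/6})\,B_T^*.$$

If the rule also satisfies $\rho_t\le D/\sqrt{V_t}$, the losses can be chosen so that $\mathcal R_T(x^*)=\Omega(\sqrt T)$ and $B_T^*=O(1)$.

The proof is in Appendix A. The second statement covers isotuning and the AdaGrad rate $D/\sqrt{2V_t}$. It is tight for both, because their regret is at most $\sqrt2D\sqrt{V_T}$ and

$$D\sqrt{V_T}\le D\sqrt W+HD^2\sqrt T\le(1+\sqrt T)B.$$

**Remark 7.** The rule in Theorem 6 sees the whole loss functions, so it can simulate every reference run. It fails only because it cannot raise its rate.

### 3.3 Epochs

Our algorithms raise their rate each time $\sqrt{V_t}$ doubles.

**Definition 8 (Epochs).** Given a unit $\gamma>0$, let $E_k=4^k\gamma^2$ and $\Delta_k=D\sqrt{E_k}$. The *epoch* of round $t$ is the smallest $k\ge1$ such that $V_t\le E_k$. The *clock* $S_t$ is the sum of $\|g_i\|^2$ over the rounds $i\le t$ in the same epoch as $t$. We write $K$ for the epoch of round $T$, and $\Delta=\Delta_K$.

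Thus $S_t\le E_k$ during epoch $k$. Moreover $D\sqrt{V_T}\le\Delta$ and $\sum_{k\le K}\Delta_k\le2\Delta$. The last epoch may be very short, so we collect negative regret in the one before it.

**Lemma 9 (Previous epoch).** Suppose that $K\ge3$ and $0\le a\le\frac3{16}\Delta^2/D^2$. Then the sum of $\|g_t\|^2$ over the rounds of epoch $K-1$ with $S_t\le a$ lies in $[a-G^2,a]$.

*Proof.* Let $\tau\ge0$ be the last index with $V_\tau\le E_{K-2}$. Since $a\le E_{K-1}-E_{K-2}$, the rounds in question are exactly the rounds $t>\tau$ with $V_t-V_\tau\le a$. We have $V_T-V_\tau>a$, and each round adds at most $G^2$. ∎

## 4 APPLICATIONS

Both algorithms below are anytime. In each round they use $O(N)$ arithmetic operations and one projection onto $\mathcal X$ per gradient. We have not optimized the numerical constants.

### 4.1 One Gradient Per Round

In each epoch, Algorithm 1 holds a large rate for a while and then lets it decay as $1/S_t$. On the way down it spends some time above every rate that could matter.

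```
def sawtoothGD(x_1, D, H):
  γ = H·D                                  # so Δ_k = 2^k·H·D²
  for t = 1, 2, ...:
    predict x_t; observe g_t = ∇ℓ_t(x_t)
    update the epoch k and the clock S_t
    if S_t ≤ 100·k·H·Δ_k:  ρ_t = 3/(4H)    # plateau
    else:                  ρ_t = Δ_k/S_t   # decay
    x_{t+1} = Π[x_t − ρ_t·g_t]
```
**Algorithm 1:** Gradient descent with a sawtooth learning rate.

**Theorem 10.** Under Assumption 1, for all $T$ and $x^*\in\mathcal X$, Algorithm 1 satisfies

$$\mathcal R_T(x^*)\le O(B_T^*)\,\ln\Big(2\min\Big\{T,\ \frac{B_T^*}{HD^2}\Big\}\Big).$$

*Proof.* The rates are non-increasing within each epoch, and $E_k=2^kH\Delta_k$.

**The cost of an epoch.** Consider a non-empty interval of decay rounds of epoch $k$, all with $S_t>a>0$. The ratio $\|g_t\|^2/S_t$ is at most 1 in its first round, and at most $\ln(S_t/S_{t-1})$ afterwards. By (3), the regret on this interval is at most

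$$\frac{\Delta_k}2\Big(2+\ln\frac{E_k}a\Big). \tag{7}$$

We can always take $a=100kH\Delta_k$, and then (7) is at most $k\Delta_k/2$. By (3) again, the plateau costs at most $\frac23HD^2+\frac38\cdot100k\Delta_k\le38k\Delta_k$. So epoch $k$ costs $O(k\Delta_k)$.

It also costs $O(\Delta_k\ln2T)$. This is immediate if $2^k<100kT$. Otherwise, the rounds with $S_t\le E_k/T$ cost at most $D\sum\|g_t\|\le D\sqrt{E_k}=\Delta_k$, by Cauchy–Schwarz. The remaining rounds are decay rounds, and (7) applies with $a=E_k/T$.

Summing over the epochs gives $\mathcal R_T(x^*)\le O(\Delta\min\{K,\ln2T\})$, where $K=\log_2(\Delta/(HD^2))$. If $\Delta<2^{12}B$, this is the claimed bound with $B$ in place of $B_T^*$.

**The regret is negative if $\Delta\ge2^{12}B$.** In this case $K\ge12$ by Lemma 3. Call a round *fast* if $\rho_t\ge\frac54\eta$. The fast rounds of an epoch form an initial interval that contains the plateau. By (7), all other rounds together cost at most $\sum_kk\Delta_k/2\le K\Delta$.

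Let

$$a=\max\Big\{50(K-1)H\Delta,\ \frac{2\Delta}{5\eta}\Big\}.$$

Since $\Delta_{K-1}=\Delta/2$, every round of epoch $K-1$ with $S_t\le a$ is fast. Lemma 9 applies to $a$, because $50(K-1)\le\frac3{16}2^K$ and $\frac25D^2/\eta\le\frac45B\le\frac3{16}\Delta$. Using (5) on the fast rounds of each epoch, we get

$$\mathcal R_T(x^*)\le K\Delta+5KB+\frac1H\Big(3W+\frac{G^2}{32}-\frac a{32}\Big).$$

By Lemma 3, $3W+G^2/32\le7B/\eta\le a/160$. So the last term is at most $-a/(40H)$, and

$$\mathcal R_T(x^*)\le K\Delta+5KB-\tfrac54(K-1)\Delta<0.$$

The bound thus holds for every $\eta\le1/(2H)$, and we take the infimum. ∎

The logarithm comes from the number of scales that the rate must pass through. It cannot be avoided, even by algorithms that do not resemble gradient descent.

**Theorem 11 (One gradient, lower bound).** Let $T$ be large enough, let $\mathcal X$ be the product of two unit balls of $\mathbb R^{2T}$, and let $H=1$ and $y_1=0$. Consider any deterministic algorithm that observes only $\ell_t(x_t)$ and $\nabla\ell_t(x_t)$ in round $t$. There are losses satisfying Assumption 1 and a point $x^*$ such that

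$$\mathcal R_T(x^*)=\Omega(\ln T)\,B_T^*.$$

The proof is in Appendix B.

### 4.2 Two Gradients Per Round

Algorithm 1 pays for each large rate that it tries, because it must predict the resulting points. With a second gradient, a separate *scout* run $w_t$ can try these rates instead. The learner mixes the scout with a safe run $z_t$, and learns the mixing weight online. Overly large rates are now harmless, so $H$ is no longer needed.

```
def scoutGD(x_1, D):
  z_1 = w_1 = x_1;  θ_1 = 0
  # γ is the norm of the first nonzero g_t
  for t = 1, 2, ...:
    predict x_t = z_t + θ_t·(w_t − z_t)
    observe g_t = ∇ℓ_t(x_t) and g'_t = ∇ℓ_t(w_t)
    if V_t = 0: keep z, w, θ unchanged; continue
    update the epoch k and the clock S_t
    z_{t+1} = Π[z_t − (D/√V_t)·g_t]                        # safe run
    w_{t+1} = Π[w_t − (1200·Δ_k/S_t)·g'_t]                 # scout
    θ_{t+1} = clip(θ_t − ⟨g_t, w_t − z_t⟩/(D·√V_t), 0, 1)  # weight
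```
**Algorithm 2:** Gradient descent with a scout. The predictions do not change if all losses are multiplied by a positive constant.

The rounds before the first nonzero $g_t$ have non-positive regret, and we leave them out of the sums below.

**Theorem 12.** Under Assumption 1, for all $T$ and $x^*\in\mathcal X$, Algorithm 2 satisfies

$$\mathcal R_T(x^*)\le\min\big\{3D\sqrt{V_T},\ 15360\,B_T^*\big\}.$$

*Proof.* The weight $\theta_t$ follows gradient descent on $[0,1]$, with gradients at most $D\|g_t\|$ in absolute value. Apply (3) to $\theta_t$ with comparator 0, and to $z_t$ with comparator $x^*$. Each application contributes $\frac32D\sqrt{V_T}$, so

$$\mathcal R_T(x^*)\le\sum_t\langle g_t,x_t-x^*\rangle\le3D\sqrt{V_T}\le3\Delta. \tag{8}$$

It remains to show that the regret is negative when $\Delta\ge5120B$.

In that case $K\ge3$, because $D\gamma\le DG\le2B$. Let $I$ be the interval of rounds of epoch $K-1$ with $400\Delta/\eta<S_t\le480\Delta/\eta$. Since $480D^2/\eta\le960B\le\frac3{16}\Delta$, Lemma 9 applies to both endpoints, and

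$$\eta\sum_{t\in I}\|g_t\|^2\ge80\Delta-\eta G^2\ge80\Delta-4B.$$

Apply (3) to $\theta_t$ before, during and after $I$, with comparators 0, 1 and 0. This contributes $\frac52D\sqrt{V_T}$. Apply it to $z_t$ before and after $I$, which contributes $2D\sqrt{V_T}$. Together,

$$\sum_{t\notin I}\langle g_t,x_t-x^*\rangle+\sum_{t\in I}\langle g_t,x_t-w_t\rangle\le\tfrac92\Delta.$$

The losses are also $H'$-smooth for $H'=1/(2\eta)\ge H$. On $I$, the scout's rate $600\Delta/S_t$ is non-increasing and lies between $\frac54\eta$ and $\frac32\eta=\frac3{4H'}$. So (2) and (5), used with $H'$, give

$$\ell_t(x_t)-\ell_t(w_t)\le\langle g_t,x_t-w_t\rangle-\eta\|g_t-g_t'\|^2,$$

$$\sum_{t\in I}\big(\ell_t(w_t)-\ell_t(x^*)\big)\le5B+6\eta W-\frac\eta{16}\sum_{t\in I}\|g_t'\|^2.$$

Finally, $6\eta W\le12B$ and $\|g_t-g_t'\|^2+\frac1{16}\|g_t'\|^2\ge\frac1{17}\|g_t\|^2$. Therefore

$$\mathcal R_T(x^*)\le\tfrac92\Delta+17B-\tfrac1{17}(80\Delta-4B)\le18B-\tfrac15\Delta<0.\qquad∎$$

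### 4.3 A Refined Bound

The constant in Theorem 12 is large. If $H$ is known and the reference rates are small compared with $1/H$, we nearly recover the factor $\sqrt2$ that isotuning has for the observed gradients.

**Theorem 13.** Let $\varepsilon\in(0,\frac12]$, and modify Algorithm 2 as follows. The safe run uses the rate $D/\sqrt{2V_t}$, and the scout uses the constant rate $2\varepsilon^3/H$. The weight is clipped to $[0,\varepsilon]$, and its step is multiplied by $\varepsilon$. Then for all $T$ and $x^*\in\mathcal X$,

$$\mathcal R_T(x^*)\le\big(\sqrt2+O(\varepsilon)\big)\inf_{0<\eta\le\varepsilon^3/H}B_T(\eta).$$

*Proof.* Fix $\eta\le\varepsilon^3/H$ and let $Z=D\sqrt{V_T}$. In (3), the safe run now contributes $\sqrt2Z$ and the weight contributes $\frac32\varepsilon Z$. The comparator $\theta=0$ gives $\mathcal R_T(x^*)\le(\sqrt2+\frac32\varepsilon)Z$. It therefore suffices to show that $Z\le(1+O(\varepsilon))B$ whenever the regret is positive.

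The comparator $\theta=\varepsilon$ gives

$$(1-\varepsilon)\sum_t\langle g_t,x_t-x^*\rangle+\varepsilon\sum_t\langle g_t,x_t-w_t\rangle\le\tfrac32Z.$$

We use (2) between $x_t$ and $w_t$, and (4) for the scout. Since $\frac12\|g_t-g_t'\|^2+\frac1{16}\|g_t'-h_t\|^2\ge\frac1{18}\|g_t-h_t\|^2$, we get

$$\mathcal R_T(x^*)\le\tfrac32Z+\varepsilon\Big(5B+\frac{7\varepsilon^3W}H-\frac1{18H}\sum_t\|g_t-h_t\|^2\Big).$$

Suppose that the regret is positive. From $HD^2\le2\varepsilon^3B$ and $D^2W\le B^2$ we obtain

$$D^2\sum_t\|g_t-h_t\|^2\le54\varepsilon^2BZ+306\varepsilon^3B^2.$$

The triangle inequality then gives $Z\le B+13\varepsilon\sqrt{B(B+Z)}$. This implies first that $Z=O(B)$, and then that $Z\le(1+O(\varepsilon))B$. ∎

## 5 RELATED WORK

**Tuning on observed quantities.** Self-confident rates (Auer et al., 2002), AdaGrad (Streeter and McMahan, 2010; Duchi et al., 2011), AdaHedge (de Rooij et al., 2014) and isotuning all compete with a bound evaluated along the learner's own run. It is well known that the gradients depend on the rate. In stochastic optimization, Carmon and Hinder (2022) handle this dependence by rerunning SGD inside a bisection search, which an online learner cannot do. We know of no earlier guarantee relative to $B_T^*$ for adversarial convex losses.

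**Learning the learning rate.** The closest work is that of Koolen et al. (2014), who compete with the best rate for Hedge up to polylogarithmic factors, building on FlipFlop (de Rooij et al., 2014). Giving each scale of the rate a share of the regret is their idea. Their losses are linear, so every run can be simulated from the feedback. In our setting Theorem 4 takes the place of this information, and Theorem 11 shows what its absence costs. Mixing a risky algorithm with a safe one appears in Sani et al. (2014). Updating sub-algorithms with the gradient at the mixed point appears in MetaGrad (van Erven and Koolen, 2016).

**Smooth losses.** Existing adaptive bounds use the loss of the comparator (Srebro et al., 2010), the variation of the gradients (Chiang et al., 2012), or the quantity $\sum_t\|\nabla\ell_t(x^*)\|^2$ (Gao et al., 2026). The last of these refines the first, and also exploits the negative term in (2). None of them controls the regret by $B_T^*$. For example, take $m$ alternating legs from Appendix A with $m$ pushes each, so that $T=2m^2$. Then $B_T^*\le32$, whereas the gradient variation is $\Omega(\sqrt T)$ and $\sum_t\|\nabla\ell_t(x)\|^2=\Omega(T)$ for every $x$. Conversely, Gao et al. show that linearized regret at most $c\sqrt{V_T}$ implies regret at most $c(\sum_t\|\nabla\ell_t(x^*)\|^2)^{1/2}+Hc^2/2$. By (8), Algorithm 2 keeps their guarantee with $c=3D$.

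**Coupled runs and restarts.** Two runs with the *same* small rate do not move apart, which underlies the stability analysis of Hardt et al. (2016). Theorem 4 starts from the same computation with unequal rates, and the difference of the rates brings in the losses. Streeter and McMahan (2012) use increasing rates to adapt to the comparator norm on unbounded domains. The schedule of Algorithm 1 resembles the warm restarts of Loshchilov and Hutter (2017). The proof of Theorem 11 uses a resisting oracle, as in Nemirovski and Yudin (1983).

## 6 CONCLUSION

On smooth convex losses, an online learner can compete with the bound that the best constant learning rate would have had on its own trajectory. For gradient descent this requires a rate that sometimes increases. The optimal deterministic factor is logarithmic with one gradient per round, and constant with two. We have not treated reference rates above $1/(2H)$, and Theorem 11 does not cover randomized algorithms or a fixed dimension.

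## A NON-INCREASING RATES: DETAILED PROOF

*Proof of Theorem 6.* Here $D=4$. To *stop* means to make all later losses zero. The learner is deterministic, so we may simulate it and choose the stopping time afterwards.

**Forcing the rate down.** Use the losses $\ell_t(x)=\operatorname{sgn}(x_t)\,x$ up to and including the first round $n$ with $\rho_n\le1/32$. Each of these rounds adds $|x_t|\ge0$ to the regret to 0. While $\rho_t>1/32$, we have $|x_t|+|x_{t+1}|\ge1/32$.

Let $n_0=2\lceil T^{1/3}\rceil$. If $\rho_{n_0}>1/32$, stop after round $n_0$. Then $\mathcal R_T(0)\ge n_0/64$, and the rate $\eta=4/\sqrt{n_0}$ gives $B_T^*\le4\sqrt{n_0}$, which proves the claim. So we assume $n\le n_0$. If $\rho_t\le D/\sqrt{V_t}$, then in fact $n\le128^2$.

**Legs.** Let $m=\lfloor\sqrt T/2\rfloor$ and $\psi(z)=-z+\frac12(z-1)_+^2$. We continue with at most $m+2$ *legs* of alternating signs $\sigma\in\{-1,1\}$. The first sign is chosen so that $\sigma x_{n+1}\le0$. A leg has two parts:

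- $m$ *drift* rounds with loss $-8\sigma x/m$;
- then *push* rounds with loss $\psi(\sigma x)$, for as long as $\sigma x_t<1/4$, but at most $m$ of them.

The leg is *complete* if the learner ends it with $\sigma x\ge1/4$. Otherwise it *stalls*, and no further leg is played. For large $T$, all of this takes at most $T$ rounds.

The drift moves the learner by at most $1/4$. So all its predictions in a leg satisfy $\sigma x_t\le1/4$, and the projection never acts on it. Each loss therefore equals $g_tx$ at $x=x_t$ and at $x\in\{-1,0,1\}$.

**The reference run.** With $\eta=1/2$, the drift carries $y_t$ to $2\sigma$, where the push loss has zero gradient. Each leg adds at most $64/m$ to $W$, so $B_T^*\le48+n/4$.

**The regret.** During the legs,

$$g_tx_t=\frac{x_t^2-x_{t+1}^2}{2\rho_t}+\frac{\rho_t}2g_t^2.$$

Every complete leg contains a *crossing*, that is, a round $t$ with $\sigma x_t\le0<\sigma x_{t+1}$. At a crossing, $|x_{t+1}|\le\rho_t|g_t|$. Since $1/\rho_i$ is non-decreasing, summing the identity up to a crossing $t$ gives

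$$\mathcal R_t(0)\ge\frac12\sum_{n<i<t}\rho_ig_i^2\ge0. \tag{9}$$

Suppose first that all $m+2$ legs are complete. In each leg after the first the learner travels at least $1/2$, so its pushes satisfy $\sum\rho_ig_i^2=\sum\rho_i\ge1/4$. Stopping at the crossing of the last leg gives $\mathcal R_T(0)\ge m/8$.

Suppose now that a leg of sign $\sigma$ stalls, and that it occupies rounds $t_0+1$ to $t_1$. Let $M=m+8$. We have $\mathcal R_{t_0}(0)\ge-M/4$. This is clear if it is the first leg. Otherwise it follows from (9), since after the previous crossing $|x_t|\le1/4$ and the $|g_t|$ sum to at most $M$. The stalled leg adds at least $3M/4$ to the regret to $\sigma$. By linearity,

$$\mathcal R_{t_1}(\sigma)+\mathcal R_{t_0}(-\sigma)\ge\tfrac34M+2\mathcal R_{t_0}(0)\ge\tfrac14M.$$

So stopping at $t_0$ or at $t_1$ gives regret at least $m/8$ to one of the points $\pm1$.

In both cases the regret is $\Omega(\sqrt T)$, while $B_T^*\le48+n/4$. The two bounds on $n$ give the two statements. ∎

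## B ONE GRADIENT PER ROUND: DETAILED PROOF OF THE LOWER BOUND

We first fix the feedback. Only afterwards do we choose a rate $\eta$ and losses that are consistent with it. The learner receives small kicks and is charged for how strongly it reacts to them. When its reaction is much weaker than that of the rate $\eta$, we can arrange that the reference run hardly feels the kick.

*Proof of Theorem 11.* Let $\varepsilon=2^{-J}$, $s=\varepsilon^5$, $m=\varepsilon^{-6}$ and $n=\varepsilon^{-14}$, where $J$ is the largest integer such that $2+n(2m+1)\le T$. Then $J=\Theta(\ln T)$, and we may assume that $\varepsilon$ is small. Note that $D^2=8$.

**The feedback.** In each round we report a gradient $g_t$ and the value $\langle g_t,x_t\rangle$. Let $v$ be a unit vector in the first factor of $\mathbb R^{2T}\times\mathbb R^{2T}$. Set $g_1=-v$ and $g_2=0$. Then come $n$ blocks, followed by zero losses. Block $k$ has three parts:

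1. There are $m$ *idle* rounds with $g_t=0$.
2. There is one *kick* with $g_t=-se_k$. Here $e_k$ is a unit vector in the first factor, orthogonal to $v$, to $e_1,\dots,e_{k-1}$, and to all predictions so far, including the current one.
3. There are $m$ *charge* rounds with $g_t=\frac s{2m}\operatorname{sgn}(\lambda_t)e_k$, where $\lambda_t=\langle x_t,e_k\rangle$.

Let $\bar\lambda_k$ be the average of $|\lambda_t|$ over the charge rounds of block $k$. In the other rounds of the block, $\lambda_t=0$. With $x^*=n^{-1/2}\sum_ke_k$, block $k$ adds at least $\frac s2(n^{-1/2}+\bar\lambda_k)$ to the linearized regret, and round 1 adds at least $-1$. Hence

$$\sum_t\langle g_t,x_t-x^*\rangle\ge Q-1,\qquad\text{where}\quad Q=\frac1{2\varepsilon^2}+\frac s2\sum_{k\in[n]}\bar\lambda_k. \tag{10}$$

Let $f$ be a unit vector in the second factor that is orthogonal to all predictions.

**Choosing the rate.** Consider the rates $\eta\in\{2^{-1},\dots,2^{-J}\}$. Call block $k$ *active* for $\eta$ if $\bar\lambda_k>\eta s/5$, and let $n_\eta$ be the number of active blocks. Summing a geometric series for each block gives

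$$\sum_\eta\eta s^2n_\eta\le10s\sum_k\bar\lambda_k\le20Q.$$

At most one of these rates satisfies $|\eta-\langle x_2,v\rangle|<\eta/4$. So we can fix a rate $\eta$ with

$$|\eta-\langle x_2,v\rangle|\ge\frac\eta4\qquad\text{and}\qquad\eta s^2n_\eta\le\frac{20Q}{J-1}. \tag{11}$$

**The losses.** We build the losses together with the reference run of rate $\eta$. Given $y_t$, we choose a vector $d_t$ and set

$$\ell_t(x)=\langle g_t,x\rangle+\frac{\big(\|d_t\|^2-\langle d_t,y_t-x\rangle\big)_+^2}{2\|d_t\|^2},$$

where the second term is zero if $d_t=0$. This loss is convex and 1-smooth, and $h_t=g_t+d_t$. The second term and its gradient vanish at every $x$ such that

$$\langle d_t,y_t-x\rangle\ge\|d_t\|^2. \tag{12}$$

We will ensure (12) at $x_t$ in every round, so that the losses reproduce the feedback. We will also ensure it at $x^*$ in every round except round 2.

Take $d_1=0$, so that $y_2=\eta v$. Take $d_2=\frac\eta8(\pm v-f)$, with the sign of $\eta-\langle x_2,v\rangle$. By (11), condition (12) holds at $x_2$. Also $\ell_2(x^*)\le\frac12(\|d_2\|+\eta)^2\le1$, so (10) will give

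$$\mathcal R_T(x^*)\ge Q-2. \tag{13}$$

From now on the second component of $y_t$ is $\omega_tf$, with $\omega_3=\eta^2/8\ge\varepsilon^2/8$. We show by induction that $\omega_t\ge\omega_3$ at the start of each block. At the start of block $k$, the first component of $y_t$ lies in the span of $v,e_1,\dots,e_{k-1}$.

In an active block we take $d_t=0$. Then $\omega_t$ does not change, and the block adds at most $2s^2$ to $W$.

**Inactive blocks, first component.** In an inactive block $k$ we take $d_t=p_te_k+q_tf$. The coefficients $p_t$ move the reference run out along $e_k$, cancel the kick, and bring it back. Let $\alpha_t=\langle y_t,e_k\rangle$ and $A=4s$.

- In the idle rounds, $p_t=-A/(\eta m)$. Each step adds $A/m$ to $\alpha_t$. The squared norm of the first component is then at most $1+2A^2/m$, so the projection removes at most $A^3/m$ from $\alpha_t$. The idle rounds thus end at some value $\alpha\in[A-A^3,A]$.
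- In the kick, $p_t=s$, and the first component does not move.
- In the charge rounds, $p_t=\frac\alpha{\eta m}-\frac s{2m}\operatorname{sgn}(\lambda_t)$. Then $\alpha_t$ returns to 0 in equal steps, and the projection does not act.

Define

$$\beta_t=p_t^2-p_t\alpha_t+|p_t|\big(|\lambda_t|+n^{-1/2}\big).$$

These numbers do not depend on the $q_t$. Condition (12) holds at both $x_t$ and $x^*$ as soon as

$$q_t\omega_t-q_t^2=\beta_t. \tag{14}$$

We sum the terms of $\beta_t$ over the block, using $\varepsilon\le\eta\le1/2$ and $\bar\lambda_k\le\eta s/5$:

$$\begin{aligned}
\sum p_t^2&=s^2+O\big(s^2/(\varepsilon^2m)\big)=(1+O(\varepsilon))s^2,\\
-\sum p_t\alpha_t&\le\frac{A^2}{2\eta}-s\alpha-\Big(\frac\alpha\eta-\frac s2\Big)\frac\alpha2=(-3+O(\varepsilon))s^2,\\
\sum|p_t||\lambda_t|&\le\Big(\frac A\eta+\frac s2\Big)\frac{\eta s}5\le0.85\,s^2,\\
n^{-1/2}\sum|p_t|&=O(\varepsilon^6s)=O(\varepsilon)s^2.
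\end{aligned}$$

Hence $\sum\beta_t\le-s^2=-\varepsilon^{10}$. Since $\sum|p_t|\alpha_t=O(s^2/\varepsilon)$, we also have $\sum|\beta_t|=O(\varepsilon^9)$.

**Inactive blocks, second component.** As long as $\omega_t\ge\omega_3/2$, we have $\omega_t^2\ge4|\beta_t|$, and we solve (14) by

$$q_t=\frac{2\beta_t}{\omega_t+\sqrt{\omega_t^2-4\beta_t}},\qquad\text{so that}\quad|q_t|\le\frac{4|\beta_t|}{\omega_3}.$$

The update is $\omega_{t+1}=\min\{1,\omega_t-\eta q_t\}$. The bounds on $|q_t|$ sum to $O(\varepsilon^7)$ over the block, so by induction $\omega_t\ge\omega_3/2$ throughout. It also follows that $\sum q_t^2=O(\varepsilon^{14})$.

If $\omega_t$ reaches 1 during the block, it ends the block above $1-O(\varepsilon^7)\ge\omega_3$. Otherwise (14) gives

$$\omega_{t+1}^2\ge\omega_t^2-2\eta(\beta_t+q_t^2).$$

Since $\sum(\beta_t+q_t^2)\le0$, the block ends with $\omega_t$ at least as large as it began. This completes the induction. The block adds at most $2A^2/(\eta^2m)+\sum q_t^2=O(\varepsilon^{14})$ to $W$.

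**Conclusion.** The first two rounds and all inactive blocks together add $O(1)$ to $W$. By (11) and $Q\ge1/(2\varepsilon^2)$,

$$B_T^*\le B_T(\eta)\le\frac4\varepsilon+O(1)+\eta s^2n_\eta=O(Q/J).$$

With (13), this gives $\mathcal R_T(x^*)=\Omega(J)\,B_T^*=\Omega(\ln T)\,B_T^*$. ∎

## Table of Notation

| Notation | Meaning |
|---|---|
| $D$, $H$ | diameter of $\mathcal X$, smoothness of the losses |
| $x_t$, $g_t$, $\rho_t$ | prediction, gradient and learning rate of the learner |
| $V_t$, $G$ | $\sum_{i\le t}\lVert g_i\rVert^2$ and $\max_t\lVert g_t\rVert$ |
| $y_t$, $h_t$, $\eta$ | point, gradient and constant rate of the reference run |
| $W$ | $\sum_t\lVert h_t\rVert^2$ |
| $B=B_T(\eta)$ | regret bound of the reference run, Eq. (1) |
| $B_T^*$ | infimum of $B_T(\eta)$ over $0<\eta\le1/(2H)$ |
| $E_k$, $\Delta_k$, $S_t$ | threshold of epoch $k$, $D\sqrt{E_k}$, clock within the epoch |
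| $K$, $\Delta$ | epoch of round $T$, and $\Delta_K$ |
| $z_t$, $w_t$, $\theta_t$ | safe run, scout and mixing weight of Algorithm 2 |
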